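\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xs}{x^{\star}}

\title{Gossips and Schedules: Fast Ergodic Averages and a Logarithmic Barrier in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip model of Frasca, Ravazzi, Tempo, and Ishii, prejudiced agents meet in independently sampled pairs. If every agent is influenced by a stubborn one, the time-averaged opinions converge, in general with an error of order $k^{-1/2}$ after $k$ meetings. We extend this ergodic theorem to dependent schedules whose short windows are asymptotically uniform, and we study the best possible rate. On every fixed graph, changing a vanishing fraction of the meetings, without knowledge of weights or prejudices, reduces the error to $(\log k)^{1+o(1)}/k$, almost surely and in root mean square. If all obstinacies have a known positive lower bound, changing an arbitrarily small fraction gives $O(\log k/k)$. Along sample paths this logarithm is unavoidable. Any schedule with a polynomial rate on a set of weights of positive measure has an error of order at least $\log k/k$, infinitely often, whenever the limit opinion of some stubborn agent differs from its prejudice. A schedule tailored to known weights and prejudices attains $O(1/k)$.
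\end{abstract}

\section{Introduction}

Attachment to initial opinions is a classical explanation for lasting disagreement. In the model of Friedkin and Johnsen~\cite{FJ}, all agents revise their opinions together and approach an equilibrium. When they meet in random pairs instead, the opinions keep moving, and an equilibrium only appears after averaging over time. This was proved in~\cite{ACFO} for networks with totally stubborn agents. Frasca, Ravazzi, Tempo, and Ishii~\cite{FRTI} proved it for arbitrary degrees of obstinacy, with a mean square error $O(1/k)$ after $k$ meetings.

Two lines of research bear on this theorem. The first retains independent meetings. It has produced almost sure ergodicity and convergence in distribution~\cite{RFTI}, versions with several topics~\cite{PPTF}, and concentration bounds for a related model~\cite{XJ}. Under independence, however, the order $1/k$ of the mean square error cannot be improved (Proposition~\ref{prop:iid}).

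The second line replaces the independent inputs of a Markov chain by balanced ones. Consistency for completely uniformly distributed inputs is proved in~\cite{CDO}. For a given uniformly ergodic chain there are deterministic inputs with almost the Monte Carlo rate~\cite{DRZ}, and faster rates are known under strong conditions on the update function~\cite{Chen,DRZ}. Errors of order $1/k$ are attained by rotor walks on finite chains~\cite{HP} and by self-balancing samplers of a given distribution~\cite{MR}. In the gossip model, by contrast, the states form a continuum, the inputs are discrete, and a single update is not a strict contraction. Moreover, the weights in a social network are rarely known, so that one schedule should serve all of them.

In this paper we first show that the conclusions of~\cite{FRTI} only require the meetings to look independent over short windows. This step is in the spirit of~\cite{CDO}. Our main contribution is to identify the best rate available to a schedule that does not know the weights. We construct such a schedule with mean square error at most $(\log k)^{2+o(1)}/k^2$ for all the weights covered by the original theorem. It agrees with independent sampling at all but a vanishing fraction of the times. For obstinacies bounded away from zero, the optimal error along sample paths has exact order $\log k/k$. The lower bound holds instance by instance, and disappears if the instance is known. It plays the role of Schmidt's theorem~\cite{Schmidt} in uniform distribution. We are not aware of an earlier version of either bound.

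The construction borrows Beck's method for balancing infinitely many coordinates~\cite{Beck81,Beck17}, rounding by repeated halving~\cite{LSV}, and Marton's coupling~\cite{Marton}. To allow for totally open-minded agents, we use a Fourier bound for branching programs from~\cite{CHRT}.

\subsection*{Paper organization}
Section~\ref{sect:model} recalls the model with independent meetings. Section~\ref{sect:results} states our results on dependent meetings, and Section~\ref{sect:analysis} contains the proofs. The last section lists what remains open.

\subsection*{Notation}
The directed graph $\G=(\V,\E)$ has $n\ge2$ nodes and $q$ edges, including a self-loop at each node. The diagonal matrix $D$ collects the out-degrees $d_i$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean norm. A \emph{word} $w$ is a finite sequence of edges; its length is $|w|$ and its prefix of length $t$ is $w[t]$. The letter $C$ denotes deterministic constants, which may depend on the graph and the weights but not on time.

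\section{Gossip with independent meetings}\label{sect:model}

\subsection{The model of Frasca, Ravazzi, Tempo, and Ishii}
The opinions $x(k)\in\real^\V$ start from the prejudices, $x(0)=u$. A \emph{schedule} is a sequence of edges $\omega=(\omega_k)_{k\ge0}$, possibly random. If $\omega_k=(i,j)$, then only agent $i$ changes its opinion, according to
\begin{equation}\label{eq:gossip}
x_i(k+1)=h_i\big((1-\gamma_{ij})x_i(k)+\gamma_{ij}x_j(k)\big)+(1-h_i)u_i .
\end{equation}
Let $H=\operatorname{diag}(h_i)$ and $\Gamma=(\gamma_{ij})$. Agent $i$ has obstinacy $1-h_i$, and is \emph{stubborn} if $h_i<1$. We call the weights \emph{admissible} if they satisfy two conditions.

\begin{assumption}\label{a:weights}\rm
Each $h_i$ lies in $[0,1]$, and $\Gamma$ is a row-stochastic matrix supported on $\E$.
\end{assumption}

\begin{assumption}\label{a:path}\rm
Every agent can reach a stubborn agent along edges with $\gamma_{ij}>0$.
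\end{assumption}

These are the hypotheses of~\cite{FRTI}, where positivity along the path is left implicit. Since $\gamma_{ii}$ does not affect~\eqref{eq:gossip}, we identify the weights with the point $\theta\in[0,1]^q$ that lists the $h_i$ and the $\gamma_{ij}$ of the edges with $i\ne j$. Define
\[
\bar x(k)=\frac1{k+1}\sum_{\ell=0}^k x(\ell),\qquad
\xs=\big(D(I-H)+H(I-\Gamma)\big)^{-1}D(I-H)u .
\]
In the \emph{i.i.d.\ schedule} the edges are independent and uniform. For this schedule, the main theorem of~\cite{FRTI} says that $\Exp[x(k)]\to\xs$ and $\Exp\|\bar x(k)-\xs\|_2^2\to0$.

An instance $(\theta,u)$ is \emph{oscillating} if at least one update~\eqref{eq:gossip} moves the point $\xs$. The following fact, which comes from a standard martingale argument, is our benchmark.

\begin{proposition}[Rate under independence]\label{prop:iid}
For admissible weights and the i.i.d.\ schedule, $k\,\Exp\|\bar x(k)-\xs\|_2^2$ is bounded. Its lower limit is positive if the instance is oscillating.
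\end{proposition}

\subsection{Example}\label{sect:example}
Take two agents and the edges $(1,2)$, $(1,1)$, $(2,2)$. Let $u=(0,1)^\top$, $h_1=h\in(0,1)$, $h_2=0$, and $\gamma_{12}=1$. Edge $(1,2)$ sets $x_1$ to $h$ and edge $(1,1)$ multiplies it by $h$, so $\xs_1=h/(2-h)$.

One may try to suppress the fluctuations by using the three edges cyclically, in the listed order. The average of $x_1$ then tends to $(h+2h^2)/3$, which equals $\xs_1$ only for $h=1/2$. Thus it is not enough to use all edges equally often.

\section{Gossip with dependent meetings}\label{sect:results}

A schedule is \emph{locally uniform} if, for every $s$, the law of $(\omega_k,\dots,\omega_{k+s-1})$ tends to the uniform law on $\E^s$ as $k\to\infty$. No stationarity or Markov property is required.

\begin{theorem}[Ergodicity]\label{thm:ergodic}
For admissible weights and any locally uniform schedule,
\begin{enumerate}
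\item $\Exp[x(k)]\to\xs$, and $x(k)$ has the same limit law as under the i.i.d.\ schedule;
\item $\Exp\|\bar x(k)-\xs\|_2^2\to0$. If the instance is oscillating, this error is not $o(k^{-2})$.
\end{enumerate}
\end{theorem}

Our main result shows that the exponent $2$ can be reached, up to logarithms, by a slight change of the original sampling. A schedule $\omega$ is \emph{$\varepsilon$-close to i.i.d.}\ if it can be coupled with an i.i.d.\ schedule $\omega'$ so that
\[
\limsup_{k\to\infty}\frac1k\,\Exp\big|\{\ell<k:\omega_\ell\ne\omega'_\ell\}\big|\le\varepsilon .
\]

\begin{theorem}[Fast ergodicity]\label{thm:fast}
Fix the graph $\G$.
\begin{enumerate}
\item There is a locally uniform schedule, $0$-close to i.i.d., such that for all admissible weights
\[
\|\bar x(k)-\xs\|\le CZ\|u\|\,\frac{\log k\,(\log\log k)^{18nq+1}}{k}.
\]
\item Given $\bar h\in(0,1)$ and $\varepsilon>0$, there is a locally uniform schedule, $\varepsilon$-close to i.i.d., such that for all admissible weights with $\max_ih_i\le\bar h$
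\[
\|\bar x(k)-\xs\|\le CZ\|u\|\,\frac{\log k}{k}.
\]
Here $C$ may also depend on $\bar h$ and $\varepsilon$.
\end{enumerate}
In each case $Z$ is a random variable with $\Exp[Z^2]<\infty$ that depends on neither $\theta$ nor $u$. Almost surely, the bound holds simultaneously for all the stated weights, all $u$, and all $k\ge16$.
\end{theorem}

Squaring and taking expectations gives the mean square rates. Fixing a typical realization gives deterministic schedules with the same error bounds.

To state the converse, call a deterministic schedule \emph{robust} if there is a set of admissible weights of positive Lebesgue measure on which, for every $u$, one has $\|\bar x(k)-\xs\|=O(k^{-\tau})$ for some $\tau=\tau(\theta,u)>0$.

\begin{theorem}[Logarithmic barrier]\label{thm:barrier}
Fix admissible weights and a vector $u$.
\begin{enumerate}
\item If $h_i<1$ and $\xs_i\ne u_i$, then every robust schedule satisfies
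\[
\limsup_{k\to\infty}\frac{k}{\log k}\,|\bar x_i(k)-\xs_i|>0 .
\]
\item There is a deterministic schedule, depending on the weights and on $u$, for which $\|\bar x(k)-\xs\|=O(1/k)$.
\end{enumerate}
\end{theorem}

\subsection{Relating the upper and lower bounds}
Almost every realization of the schedules in Theorem~\ref{thm:fast} is robust. Hence, on \emph{every} instance with $\max_ih_i\le\bar h$ and $\xs\ne u$, the second schedule almost surely satisfies
\[
0<\limsup_{k\to\infty}\frac{k}{\log k}\,\|\bar x(k)-\xs\|<\infty ,
\]
and no robust schedule achieves a smaller order on even one such instance. Over all admissible weights, the first schedule is optimal up to a power of $\log\log k$, as soon as $\G$ has an edge that is not a self-loop. By Theorem~\ref{thm:ergodic}, the opinions oscillate just as widely as under independent sampling: the gain comes from cancellations over time.

\subsection{Example (continued)}
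In Section~\ref{sect:example}, the cyclic schedule has error $O(1/k)$ when $h=1/2$. For unknown $h$, note that $\xs_1=\sum_{r\ge1}2^{-r}h^r$, and that $x_1=h^r$ after $r-1$ consecutive self-loops of agent~1. A schedule that is accurate for many values of $h$ must reproduce the frequencies $2^{-r}$ up to $r$ of order $\log k$. It must then contain runs of self-loops of this length, and each such run shifts the accumulated error by order $\log k$. Section~\ref{sect:lower} makes this reasoning rigorous on every graph.

\section{Analysis of the gossip model}\label{sect:analysis}

We proceed in five steps: (i) we show that typical words forget the initial state, which yields Proposition~\ref{prop:iid} and Theorem~\ref{thm:ergodic}; (ii) we encode the dependence on the weights by rapidly decaying coefficients; (iii) we balance all these coefficients at once; (iv) we build the schedules of Theorem~\ref{thm:fast}; (v) we prove the two claims of Theorem~\ref{thm:barrier}. By linearity we assume $\|u\|\le1$.

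\subsection{Affine iterates and ergodicity}
Applying the edges of a word $w$ in order defines a map $F_w(x)=A_wx+B_wu$. The matrices $A_w,B_w$ are nonnegative, and $M_w=A_w+B_w$ is row-stochastic. In particular, $F_w(u)=M_wu$ and the cube $X=[-1,1]^\V$ is invariant. Averaging over the edges gives, as in~\cite{FRTI}, the map
\[
\bar F(x)=\bar Ax+\tfrac1qD(I-H)u,\qquad
\bar A=I-\tfrac1q\big(D(I-H)+H(I-\Gamma)\big).
\]

Let $w_0$ consist of $n$ sweeps through a fixed list of all edges. Call $w$ \emph{bad} if it contains fewer than $\alpha|w|$ disjoint copies of $w_0$. Cut a uniform word of length $s$ into pieces of length $nq$ and apply Hoeffding's inequality. This gives $\alpha,C_0>0$, depending only on $\G$, for which
\begin{equation}\label{eq:bad}
\Prob[w\text{ is bad}]\le C_0e^{-2\alpha s}.
\end{equation}

\begin{lemma}[Forgetting]\label{lem:forget}
For admissible weights there is $\lambda\in[e^{-\alpha},1)$ such that $\|A_w\|\le\lambda^{|w|}$ unless $w$ is bad. If $\max_ih_i\le\bar h<1$, one can take $\lambda=\max\{\bar h^\alpha,e^{-\alpha}\}$.
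\end{lemma}

\begin{proof}
Follow the vector $z=A_{w_0[t]}\mathbf 1\in[0,1]^\V$ as $t$ grows. Measure distances along edges of positive weight. We claim that $z_i<1$ from the end of sweep $s+1$ onwards, if $i$ is at distance $s$ from the stubborn agents.

For $s=0$, we have $z_i\le h_i$ from the first update of $i$ onwards. For $s>0$, pick $j$ at distance $s-1$ with $\gamma_{ij}>0$. After $s$ sweeps, each use of $(i,j)$ makes $z_i<1$. The self-loop preserves this inequality. So does any other edge $(i,j')$, because $\gamma_{ij'}<1$. This proves the claim.

Hence $\rho=\|A_{w_0}\|<1$, and also $\rho\le\max_ih_i$. Since $\|A_e\|\le1$ for all edges $e$, a word that is not bad has $\|A_w\|\le\rho^{\alpha|w|}$.
\end{proof}

Put $R(w)=\sum_{t<|w|}\|A_{w[t]}\|$. For uniform $w$ of length $s$, the lemma, \eqref{eq:bad}, and Minkowski's inequality give
\begin{equation}\label{eq:forget}
\Exp\|A_w\|^2\le C\lambda^{2s},\qquad \|\bar A^s\|\le C\lambda^s,\qquad \Exp[R(w)^2]\le C.
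\end{equation}
Thus $I-\bar A$ is invertible, and $\xs=\lim_s\bar F^s(u)\in X$ is the fixed point of $\bar F$. Let $\xi_e=F_e-\bar F$. Summing the identity $x(\ell+1)-\xs=\bar A(x(\ell)-\xs)+\xi_{\omega_\ell}(x(\ell))$, we obtain, for any schedule and any initial state,
\begin{equation}\label{eq:poisson}
(I-\bar A)\sum_{\ell<k}(x(\ell)-\xs)=x(0)-x(k)+\sum_{\ell<k}\xi_{\omega_\ell}(x(\ell)).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
The last sum in~\eqref{eq:poisson} is a martingale. Its mean squared Euclidean norm is $\sum_{\ell<k}\Exp[\varphi(x(\ell))]$, where $\varphi(x)=q^{-1}\sum_e\|\xi_e(x)\|_2^2$. The function $\varphi$ is bounded on $X$, which gives the upper bound. It is convex, so $\Exp[\varphi(x(\ell))]\ge\varphi(\bar F^\ell(u))\to\varphi(\xs)$. This limit is positive for an oscillating instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
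Fix $s$ and let $w=(\omega_k,\dots,\omega_{k+s-1})$. For $t\le s$,
\begin{equation}\label{eq:window}
\|x(k+t)-F_{w[t]}(u)\|\le2\|A_{w[t]}\| .
\end{equation}
Let $x'$ be the process under the i.i.d.\ schedule, and let $\varphi$ be $1$-Lipschitz. Local uniformity and~\eqref{eq:forget} give
\[
\limsup_{k\to\infty}\big|\Exp[\varphi(x(k))]-\Exp[\varphi(x'(s))]\big|\le C\lambda^s .
\]
As $s$ is arbitrary, both expectations converge to a common limit. Since $X$ is compact and $\Exp[x'(s)]\to\xs$, the first claim follows.

Next, \eqref{eq:window} bounds $\|\sum_{t<s}(x(k+t)-\xs)\|$ by
\[
\Big\|\sum_{t<s}(F_{w[t]}(u)-\xs)\Big\|+2R(w).
\]
This is a function of $w$ alone. Under the uniform law its second moment is at most $Cs$, by Proposition~\ref{prop:iid} and~\eqref{eq:forget}. Cutting time into windows of length $s$ and using Minkowski's inequality, we get $\limsup_k\Exp\|\bar x(k)-\xs\|^2\le C/s$ for every $s$.

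Finally, a mean square error $o(k^{-2})$ would imply $x(k)\to\xs$ in mean square, by differencing the sums. Then $F_{\omega_k}(\xs)\to\xs$ in probability. Each edge has limiting probability $1/q$, so the instance would not be oscillating.
\end{proof}

\subsection{Dependence on the weights}
The entries of $M_w$ are polynomials in $\theta$, which we now evaluate at complex points. The simpler case is that of stubborn agents.

\begin{lemma}\label{lem:stubborn}
For $\bar h<1$ there are $\delta\in(0,1)$ and $R_0$ with the following property. Suppose each $h_i$ is within $\delta$ of $[0,\bar h]$ and each $\gamma_{ij}$ is within $\delta$ of $[0,1]$. Then $\|M_w\|\le R_0$ for all $w$. Moreover, $\bar F$ has a unique fixed point $\xs$, which is holomorphic in $\theta$ and satisfies $\|\xs\|\le R_0$.
\end{lemma}

\begin{proof}
Choose $\delta$ with $\eta=(\bar h+\delta)(1+2\delta)<1$, and put $R_0=2/(1-\eta)$. We have $|h_i|(|1-\gamma_{ij}|+|\gamma_{ij}|)\le\eta$ and $|1-h_i|\le2$. Hence, for any complex $u$ with $\|u\|\le1$, each $F_e$ preserves the ball of radius $R_0$, and so does $\bar F$. In addition, $\|\bar A\|\le1-(1-\eta)/q<1$.
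\end{proof}

This argument fails when some $h_i=1$, and we use a result from complexity theory instead. A \emph{read-once branching program} of width $b$ and length $L$ is a deterministic automaton with $b$ states and time-dependent transitions, which reads $L$ bits in order and outputs $0$ or $1$ according to its final state. Write the multilinear extension of its output as
\[
\chi(p)=\sum_{S\subseteq\{1,\dots,L\}}\hat\chi(S)\prod_{\ell\in S}(1-2p_\ell).
\]
Chattopadhyay, Hatami, Reingold, and Tal~\cite{CHRT} (see also~\cite[Theorem~3.2]{FK}) proved that there is a constant $C_1$ such that, for $L\ge2$ and all $t$,
\begin{equation}\label{eq:chrt}
\sum_{|S|=t}|\hat\chi(S)|\le(C_1\log L)^{bt}.
\end{equation}

A \emph{box} is a product of $q$ factors, each equal to $\{0\}$, to $\{1\}$, or to $[1/r,1-1/r]$ for an integer $r\ge3$. There are countably many boxes, and they cover $[0,1]^q$. Given a box $Q$, we obtain $Q^\delta$ by replacing each interval factor with its closed complex $\delta$-neighborhood. Factors $\{0\}$ and $\{1\}$ are left unchanged.

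\begin{lemma}\label{lem:open}
For each box $Q$ there is $c\in(0,1)$ such that, for all $m\ge1$ and $|w|\le2m$, the entries of $M_w$ have modulus at most $2$ on $Q^\delta$, where $\delta=c(\log4m)^{-2n}$.
\end{lemma}

\begin{proof}
Place a token at $i$ and read $w$ backwards. At an edge $(a,a')$, a token at $a$ stops forever with probability $1-h_a$. If it has not stopped and $a'\ne a$, it moves to $a'$ with probability $\gamma_{aa'}$. By~\eqref{eq:gossip}, the token ends at $j$ with probability $(M_w)_{ij}$. It has $2n$ states and needs at most two coins per edge. Hence $(M_w)_{ij}=\chi(p)$ for a program of width $2n$ and length at most $4m$, where each $p_\ell$ is a coordinate of $\theta$. This polynomial identity also holds for complex $\theta$.

Choose $\sigma\in(0,1/2)$ so that all interval factors of $Q$ lie in $[\sigma,1-\sigma]$. On $Q^\delta$, either $p_\ell\in\{0,1\}$, or $p_\ell=p'_\ell+\zeta_\ell$ with $p'_\ell\in[\sigma,1-\sigma]$ and $|\zeta_\ell|\le\delta$. In the first case set $P_\ell=p_\ell$. In the second case set, independently for each $\ell$,
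\[
P_\ell=\begin{cases}
1&\text{with probability }p'_\ell-\sigma,\\
0&\text{with probability }1-p'_\ell-\sigma,\\
\frac12+\frac{\zeta_\ell}{2\sigma}&\text{with probability }2\sigma .
\end{cases}
\]
Then $\Exp[P_\ell]=p_\ell$, so $\chi(p)=\Exp[\chi(P)]$ by multilinearity. Fixing the bits that were set to $0$ or $1$ leaves a program of the same width. Applying~\eqref{eq:chrt} to that program gives
\[
|\chi(P)|\le\sum_{t\ge0}\big((C_1\log4m)^{2n}\delta/\sigma\big)^t\le2
\]
when $c$ is small enough.
\end{proof}

On each box, rescale the interval factors to $[-1,1]$ and expand polynomials in products of Chebyshev polynomials, indexed by multi-indices $\nu$. An $n\times n$ matrix polynomial $P$ thus has one coefficient for each box, each entry, and each $\nu$.

We arrange these coefficients in a single sequence $c_a(P)$, $a\ge1$. Number the boxes $b=0,1,\dots$, and order the coefficients of each box by total degree $|\nu|$. The $\ell$-th coefficient of box $b$ receives the index $a=2^b(2\ell-1)$. For unused indices put $c_a=0$. Each $c_a$ is linear, and the set $I_Q$ of indices belonging to a box $Q$ satisfies
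\begin{equation}\label{eq:cheb}
a\le C_Q(1+|\nu|)^q\quad(a\in I_Q),\qquad
\|P(\theta)\|\le\sum_{a\in I_Q}|c_a(P)|\quad(\theta\in Q).
\end{equation}
Define
\[
\mu_a(m)=\max_{|w|\le2m}|c_a(M_w)|,\qquad
\Sigma_Q(m)=\sum_{a\in I_Q}a^8\mu_a(m).
\]

\begin{lemma}[Decay of the coefficients]\label{lem:decay}
For every box, $\Sigma_Q(m)\le C_Q(\log4m)^{18nq}$. If all $h_i<1$ on $Q$, then $\Sigma_Q(m)\le C_Q$.
\end{lemma}

\begin{proof}
Suppose the entries of $M_w$, $|w|\le2m$, are bounded by $R_0$ on $Q^\delta$, with $\delta\le1$. The map $z\mapsto(z+z^{-1})/2$ sends the circle $|z|=1+\delta$ to within $\delta$ of $[-1,1]$. Cauchy's formula in each variable therefore gives $\mu_a(m)\le2^qR_0(1+\delta)^{-|\nu|}$. By~\eqref{eq:cheb},
\[
\Sigma_Q(m)\le C_QR_0\sum_{s\ge0}(1+s)^{9q-1}(1+\delta)^{-s}\le C_QR_0\,\delta^{-9q}.
\]
The two claims follow from Lemmas~\ref{lem:open} and~\ref{lem:stubborn}, respectively.
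\end{proof}

\subsection{Balanced selections}
The next lemma is due to Beck~\cite{Beck81,Beck17}, who obtains a better exponent. We prove the form that we need.

\begin{lemma}\label{lem:beck}
Let $v_1,\dots,v_N$ be real sequences with $|v_t(a)|\le\beta_a$ for $a\ge1$. There are signs $\epsilon_t\in\{-1,1\}$ such that $|\sum_{t\le s}\epsilon_tv_t(a)|\le2^{20}a^8\beta_a$ for all $s$ and $a$.
\end{lemma}

\begin{proof}
By scaling each coordinate, assume $\beta_a=1$. Let $\kappa_0=32$ and $\kappa_{l+1}=\kappa_l^2$. We build lists of vectors, where coordinate $a$ in list $l$ is bounded by $b_l(a)$. List $0$ is the given one, with $b_0(a)=1$.

Feed list $l$, in order, into a buffer. Whenever the buffer holds $\kappa_l^2$ vectors, consider their $2^{\kappa_l^2}$ subset sums. For each $a\le\kappa_l$, coordinate $a$ of these sums lies in an interval of length $2\kappa_l^2b_l(a)$, which we cut into $4\kappa_l^4$ equal parts. Since $2^{\kappa_l}>4\kappa_l^4$, two distinct subsets fall in the same part for every $a\le\kappa_l$. Their difference is a signed sum of a nonempty set of buffered vectors. Remove those vectors and append their signed sum to list $l+1$. We can take
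\[
b_{l+1}(a)=\begin{cases}b_l(a)/(2\kappa_l^2)&\text{if }a\le\kappa_l,\\ \kappa_l^2\,b_l(a)&\text{otherwise.}\end{cases}
\]
Each nonempty list is longer than the next, so the process ends.

Assign signs from the last list downwards. A vector that was never removed gets $+1$. A removed vector gets its sign in the signed sum, times the sign assigned to that sum. A signed partial sum of list $l$ is then a signed partial sum of list $l+1$, plus at most $\kappa_l^2$ signed vectors of list $l$. Coordinate $a$ of a signed partial sum of list $0$ is therefore bounded by $\sum_ly_l$, where $y_l=\kappa_l^2b_l(a)$.

Let $l_0$ be the first $l$ with $\kappa_l\ge a$, so that $\kappa_{l_0}\le32a^2$. We have $y_l=\kappa_l^4/\kappa_0^2$ for $l\le l_0$, and $y_{l+1}=y_l/2$ for $l\ge l_0$. Thus $\sum_ly_l\le3y_{l_0}\le\kappa_{l_0}^4\le2^{20}a^8$.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $\Omega$ be a finite set and $K$ a power of two. For $1\le t\le N$ and $a\ge1$, let $\phi_{t,a}:\Omega\to[-\beta_a,\beta_a]$ have zero mean under the uniform law. There are random elements $W_1,\dots,W_N$ of $\Omega$ and a random variable $Y\ge0$, with $\Exp[Y^2]\le4N^2/K$, such that
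\begin{enumerate}
\item each $W_t$ is uniform;
\item each value of $(W_1,\dots,W_s)$ has probability at most $(K/|\Omega|)^s$;
\item $|\sum_{t\le s}\phi_{t,a}(W_t)|\le(2^{21}+Y)a^8\beta_a$ for all $s$ and $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the coordinates with $\beta_a=0$. For each $t$ draw $K$ uniform candidates, all independently, and let $\bar\phi_{t,a}$ be the average of $\phi_{t,a}$ over them. Set $Y=\sum_{a,t}a^{-2}|\bar\phi_{t,a}|/\beta_a$. Since $\Exp[\bar\phi_{t,a}^2]\le\beta_a^2/K$, Minkowski's inequality gives $\Exp[Y^2]\le4N^2/K$. Also, $|\sum_{t\le s}\bar\phi_{t,a}|\le Ya^2\beta_a$.

We halve the candidates repeatedly. Suppose $K'\ge2$ remain for each $t$, and group them in pairs $(w,w')$. List the vectors $\big((\phi_{t,a}(w)-\phi_{t,a}(w'))/2\big)_a$ by increasing $t$, and apply Lemma~\ref{lem:beck}. Multiply all the signs by one new fair random sign. In each pair, keep $w$ if the sign is positive and $w'$ otherwise. The sum over $t\le s$ of the candidate averages changes by at most $(2/K')2^{20}a^8\beta_a$.

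Let $W_t$ be the last survivor. Summing over $K'=K,K/2,\dots,2$ proves the third claim. In every round each remaining candidate survives with conditional probability $1/2$, which proves the first. The second holds because $W_t$ must be one of its $K$ candidates, and the candidates are independent.
\end{proof}

\subsection{Fast ergodicity}
We now prove Theorem~\ref{thm:fast}.

\paragraph{Epochs and blocks.}
Let $\psi$ be a power of two or $+\infty$. For $r\ge1$, let $\psi_r$ be the largest power of two not exceeding $\min\{r,\psi\}$, and set
\[
T_r=2^{2^r},\qquad m_r=\psi_r2^r,\qquad K_r=T_{r+1}^4 .
\]
Since $2m_r$ is a power of two and $2m_r\le r2^{r+1}\le T_r$, the \emph{epoch} $[T_r,T_{r+1})$ splits into an even number of \emph{blocks} of length $m_r$. The first four edges are i.i.d.\ uniform. They and the different epochs are generated independently.

For the first claim take $\psi=\infty$. For the second, take $\lambda=\max\{\bar h^\alpha,e^{-\alpha}\}$, and choose $\psi$ finite with $4\lambda^\psi<1$ and $3/\sqrt\psi\le\varepsilon$. In both cases, for all the weights concerned,
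\begin{equation}\label{eq:summable}
\sum_rT_{r+1}e^{-\alpha m_r}\le\sum_rT_{r+1}\lambda^{m_r}=\sum_r(4\lambda^{\psi_r})^{2^r}<\infty .
\end{equation}

\paragraph{Construction of one epoch.}
Write $m=m_r$, and let $W_1,\dots,W_{2N}\in\E^m$ be the blocks to be chosen. For $v,w\in\E^m$ define the matrix polynomial
\[
f(v,w)=\sum_{t<m}M_{v\,w[t]},
\]
where $v\,w[t]$ is $v$ followed by a prefix of $w$. Let $\bar f$ be its mean over independent uniform $v,w$, and put $g=f-\bar f$. Let $g_1(v)$ be the mean of $g(v,w)$ over $w$, and $g_2(w)$ its mean over $v$. Coefficient $c_a$ of each of $g,g_1,g_2$ is bounded by $2m\mu_a(m)$.

We use Lemma~\ref{lem:select} twice, with $\Omega=\E^m$, $K=K_r$, and $\beta_a=8m\mu_a(m)$. First we choose the odd blocks, using for every $t$ the coefficients of $g_1(w)+g_2(w)$. Then, conditionally on this first stage, we choose the even blocks, using the coefficients of
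\[
\Phi_t(w)=g(W_{2t-1},w)-g_1(W_{2t-1})+g(w,W_{2t+1})-g_2(W_{2t+1})
\]
for $t<N$, and $\Phi_N=0$. All these functions have zero mean in $w$. The two stages produce variables $Y_r$ and $Y'_r$, each with second moment at most $4/T_{r+1}^2$. No value of $\theta$ or $u$ enters the construction.

\paragraph{Local uniformity.}
Each odd block is uniform, and each even block is uniform given the odd ones. Hence two adjacent blocks are independent and uniform, also across epochs. A window of length $m_r$ that starts in epoch $r$ lies in two adjacent blocks, so it is exactly uniform. Since $m_r\to\infty$, the schedule is locally uniform.

\paragraph{Closeness to independent sampling.}
Apply the second claim of Lemma~\ref{lem:select} to both stages, and sum over the completions of the last block. Each value of $(\omega_0,\dots,\omega_{k-1})$ then has probability at most $q^{-k}\prod K_r$, with one factor for each block that meets $[0,k)$. These blocks have total length at most $2k$, and $\log K_r=(8\log2)m_r/\psi_r$. So the relative entropy $\mathcal D_k$ of this prefix with respect to the uniform law satisfies $\limsup_k\mathcal D_k/k\le(16\log2)/\psi$.

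Following~\cite{Marton}, generate $(\omega_\ell,\omega'_\ell)$ step by step, from a maximal coupling of the conditional law of $\omega_\ell$ given $\omega_0,\dots,\omega_{\ell-1}$ and the uniform law. Then $\omega'$ is i.i.d. By Pinsker's inequality, the chain rule, and Cauchy--Schwarz, the expected number of disagreements before time $k$ is at most $\sqrt{k\mathcal D_k/2}$. The schedule is thus $(3/\sqrt\psi)$-close to i.i.d.

\paragraph{The error.}
Fix the weights $\theta$ and a box $Q$ containing them. In epoch $r$, for $0\le s<N$,
\[
\sum_{b=1}^{2s}g(W_b,W_{b+1})=\sum_{t\le s}\Phi_t(W_{2t})+\sum_{t\le s}(g_1+g_2)(W_{2t-1})+g_2(W_{2s+1})-g_2(W_1).
\]
At $\theta$ we have $\|g_2\|\le2m$. By Lemma~\ref{lem:select} and~\eqref{eq:cheb}, the norm of this sum at $\theta$ is at most
\[
8m(2^{22}+Y_r+Y'_r)\Sigma_Q(m)+4m .
\]
If block $b+1$ starts at time $k$, then $x(k+t)=F_{W_bW_{b+1}[t]}(x(k-m))$ for $t<m$. Replacing $x(k-m)$ by $u$ changes this by at most $2\|A_{W_b}\|$. Moreover, $\bar fu=\sum_{t<m}\bar F^{m+t}(u)$. Using~\eqref{eq:forget} and Lemma~\ref{lem:forget}, we get
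\[
\Big\|\sum_{t<m}(x(k+t)-\xs)-g(W_b,W_{b+1})u\Big\|\le Cm\lambda^m+2m\,\mathbf 1_{\{W_b\text{ is bad}\}} .
\]
Any initial segment $J$ of the epoch consists of the blocks $2,\dots,2s+1$, for some $s<N$, and of at most $3m$ other times. Let $Z_r$ be the total length of the bad blocks in the epoch. Then
\begin{equation}\label{eq:epoch}
\Big\|\sum_{\ell\in J}(x(\ell)-\xs)\Big\|\le8m(2^{22}+Y_r+Y'_r)\Sigma_Q(m)+10m+CT_{r+1}\lambda^m+2Z_r .
\end{equation}

Every block is uniform, so~\eqref{eq:bad} and Minkowski's inequality give $\Exp[Z_r^2]^{1/2}\le\sqrt{C_0}\,T_{r+1}e^{-\alpha m_r}$. By~\eqref{eq:summable}, the variable
\[
Z=1+\sum_{r\ge1}(Y_r+Y'_r+Z_r)
\]
is square integrable. It depends on neither $\theta$ nor $u$.

Let $k\ge16$ lie in epoch $r$, and sum~\eqref{eq:epoch} over the epochs up to $r$. Since $\Sigma_Q$ is nondecreasing and $m_1+\dots+m_r\le2m_r$, we obtain from~\eqref{eq:summable}
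\[
(k+1)\|\bar x(k)-\xs\|\le CZ\,m_r\big(1+\Sigma_Q(m_r)\big).
\]
Here $m_r\le\min\{r,\psi\}\log_2k$, while $r$ and $\log4m_r$ are $O(\log\log k)$. The two bounds of Lemma~\ref{lem:decay} now give the two claims of Theorem~\ref{thm:fast}.\qed

\subsection{The logarithmic barrier}\label{sect:lower}
We use the following form of the two-constants theorem~\cite[Section~4.3]{Ransford}. Let $O\subset\mathbb C$ be bounded, open, and convex. Let $J\subset O\cap\real$ be compact and of positive length, and let $J'\subset O$ be compact. There is $\tau>0$ such that every holomorphic $f$ with $|f|\le1$ on $O$ satisfies $\max_{J'}|f|\le(\max_J|f|)^\tau$.

Say that a sequence $f_k$ \emph{decays} if it is $O(k^{-\tau})$ for some $\tau>0$. The theorem has the following consequence.
\begin{itemize}
\item[$(*)$] Suppose the $f_k$ are holomorphic and uniformly bounded on $O$, and decay at each point of a real set of positive length. Then they decay uniformly on each compact subset of $O$.
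\end{itemize}
Indeed, for some integer $r$, the real points at which $|f_k|\le k^{-1/r}$ for all $k\ge r$ contain a compact set $J$ of positive length.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}, first claim]
The hypotheses on $i$ imply $d_i\ge2$. We first use auxiliary instances to show that a robust schedule contains long runs of self-loops at $i$.

Take the prejudices $u_i=0$ and $u_j=1$ for $j\ne i$, and put $f_k(\theta)=\bar x_i(k)-\xs_i$. By robustness there is $\bar h\in(0,1)$ such that $f_k$ decays on a subset of positive measure of
\[
\Theta=[0,\bar h]^n\times[0,1]^{q-n}.
\]
By Lemma~\ref{lem:stubborn}, the $f_k$ are holomorphic and uniformly bounded near all of $\Theta$, including the points that violate Assumption~\ref{a:weights}. Let $P\subseteq\Theta$ be the Borel set on which they decay. By $(*)$, an axis-parallel segment of $\Theta$ that meets $P$ in positive length lies in $P$. By Fubini's theorem, for every value of the first coordinate, the corresponding slice of $P$ has positive measure. Repeating the argument within the slices gives $P=\Theta$.

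Now set all the $\gamma$-coordinates to $1$, $h_j=0$ for $j\ne i$, and $h_i=h$. All agents other than $i$ stay at $1$. A self-loop at $i$ multiplies $x_i$ by $h$, and any other update of $i$ sets $x_i$ to $h$. Let $\pi_k(r)$ be the fraction of times $\ell\le k$ such that the last $r$ updates of $i$ before $\ell$ were a meeting with another agent followed by $r-1$ self-loops. With $p=1/d_i$ we have $\xs_i=(1-p)h/(1-ph)$, and so
\[
f_k=\sum_{r\ge1}\big(\pi_k(r)-(1-p)p^{r-1}\big)h^r .
\]
These functions are bounded by $2$ on the unit disk and decay on $[0,\bar h]$. By $(*)$ and Cauchy's estimate on $|h|=1/2$, there are $C,\tau>0$ with
\[
|\pi_k(r)-(1-p)p^{r-1}|\le C2^rk^{-\tau}\qquad\text{for all }k,r\ge1 .
\]
Fix $0<b<\tau/\log(2/p)$ and put $r=\lfloor b\log k\rfloor$. For large $k$ we obtain $\pi_k(r)>0$. Thus, before time $k$, some $r-1$ consecutive updates of $i$ are all self-loops.

Return to the instance in the statement, and let $\Delta=|u_i-\xs_i|>0$. After $t$ of these self-loops, $|x_i-u_i|\le2h_i^t$, whatever the other agents do. Choose $t_0\ge1$ with $2h_i^{t_0}\le\Delta/2$. There is then an interval of at least $r-1-t_0$ times in $[0,k]$ on which $x_i-\xs_i$ has constant sign and modulus at least $\Delta/2$. Comparing the partial sums at its two ends gives
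\[
\max_{\ell\le k}\,(\ell+1)|\bar x_i(\ell)-\xs_i|\ge\frac\Delta4\big(\lfloor b\log k\rfloor-1-t_0\big)
\]
for all large $k$. The claim follows.
\end{proof}

\subsection{Tailored schedules}
When the instance is known, we steer the last sum in~\eqref{eq:poisson} greedily towards zero, in the spirit of herding~\cite{Welling}.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}, second claim]
Let $\Xi_w(x)$ be the last sum in~\eqref{eq:poisson} along the word $w$, started from $x$. There is $C_2$ such that, for all $x\in X$ and all $w$,
\[
\|\Xi_w(x)-\Xi_w(\xs)\|_2\le C_2R(w),\qquad\|\Xi_{w_0}(x)\|_2\le C_2 .
\]
Let $S$ be the span of all vectors $\xi_e(F_w(\xs))$, and fix a Euclidean unit vector $v\in S$. The convex function $\varphi(x)=q^{-1}\sum_e(v^\top\xi_e(x))^2$ is positive at $F_{w'}(\xs)$ for some word $w'$. Let $y$ be the trajectory from $\xs$ under the i.i.d.\ schedule, whose mean is always $\xs$. Conditioning on the last $|w'|$ edges and using Jensen's inequality, we get
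\[
\Exp[\varphi(y(t))]\ge q^{-|w'|}\varphi(F_{w'}(\xs))>0\qquad(t\ge|w'|).
\]
For uniform $w$ of length $s$, the martingale sum $U=v^\top\Xi_w(\xs)$ therefore has mean zero and variance of order $s$. Azuma's inequality gives $\Exp[U^4]\le Cs^2$. By H\"older's inequality, $\Exp[\max\{-U,0\}]=\Exp|U|/2\to\infty$ as $s\to\infty$, whereas $\Exp[R(w)]$ stays bounded. So some word has $U\le-C_2R(w)-C_2-2$. For this word, $v^\top\Xi_{ww_0}(x)\le-2$ on all of $X$.

By compactness of the unit sphere of $S$, there is a finite list of words ending in $w_0$ such that each unit $v\in S$ has a word $w$ in the list with $v^\top\Xi_w\le-1$ on $X$. Build the schedule by concatenation. Let $\Xi\in S$ be the sum accumulated so far along the trajectory from $\xs$. Append the word for $v=\Xi/\|\Xi\|_2$, or append $w_0$ if $\Xi=0$. The increment of $\|\Xi\|_2^2$ is at most $C-2\|\Xi\|_2$, so $\Xi$ stays bounded.

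By~\eqref{eq:poisson}, the deviations of this trajectory from $\xs$ have bounded partial sums. Since $w_0$ recurs with bounded gaps, the trajectory from $u$ approaches it geometrically. Hence $\sum_{\ell\le k}(x(\ell)-\xs)$ is bounded too.
\end{proof}

\section{Conclusion and open problems}
The ergodicity of gossip among prejudiced agents needs only local uniformity of the meetings, while its speed depends on their long-range correlations. For obstinacies bounded away from zero and $\xs\ne u$, independent meetings give a root mean square error of order $k^{-1/2}$. The best schedules that ignore the weights give order $\log k/k$ along sample paths, and a tailored schedule gives $O(1/k)$.

Three questions remain. We do not know whether the power of $\log\log k$ is needed over all admissible weights. In mean square, our bounds determine the exponent $2$ but not the logarithmic factor. Finally, our results concern a fixed network, and the constants grow very quickly with its size. A construction with moderate constants, or one that the agents can run locally, would be of interest.

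\end{document}
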